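# THE LIMITS OF PIVOT SKIPPING IN FLOATING-POINT CHOLESKY FACTORIZATION AND INTERIOR-POINT ALGORITHMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many interior-point codes factor a nearly singular positive semidefinite matrix in a fixed order and skip the pivots that are too small. We determine the worst-case accuracy of this approach in binary round-to-nearest arithmetic with unit roundoff $\mathbf u$. Among all deterministic rules that decide each skip from the columns seen so far, the best worst-case energy-norm error on matrices of order $m\ge3$ is $\mathbf u^{1/(2m-2)}$, to within a factor of 10. The usual threshold rule attains this error when its threshold is of order $\mathbf u^{1/(m-1)}$. We then construct linear programs, depending on $\mathbf u$ but uniformly well conditioned, on which threshold skipping freezes a dual variable once the duality measure is below a constant times $\mathbf u^{1/2}$. If the normal matrix is summed column by column and the iterates remain well centered and nearly dual feasible, all further iterations gain only a constant factor. For small $\mathbf u$, five constraints defeat the threshold $100\mathbf u$, and $O(\log(1/\mathbf u))$ constraints defeat every threshold.

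**Key words.** Cholesky factorization, pivot skipping, error analysis, lower bounds, interior-point algorithms

**AMS subject classifications.** 65F05, 65G50, 90C05, 90C51

## 1. Introduction.

The normal equations of an interior-point method become numerically singular near a primal-degenerate solution. Sparse codes fix the elimination order in advance, so they cannot respond by interchanging rows and columns. A common response is to omit any elimination step whose pivot is below a threshold, and to set the corresponding unknown to zero.

Wright [10] analyzed this procedure under the name **modchol**. With a relative threshold $\epsilon=100\mathbf u$, his bounds give an energy-norm error of order $\mathbf u^{1/2}$ on numerically singular matrices, and they indicate that the interior-point method makes progress until the duality measure $\mu$ is of order $\mathbf u^{1/2}$. His main finite-precision result [10, Theorem 4.2] assumes a gap in the spectrum, a bound of order $\epsilon^{-1/2}$ on the inverse of the retained factor, and that roundoff does not change the set of skipped pivots. He argues informally that the last assumption is dispensable.

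In this paper, we ask how far these results can be improved, whether by a better analysis, a better threshold, or a better skipping rule. We obtain three answers.

- Without assumptions on the semidefinite matrix, the best possible error is of order $\mathbf u^{1/(2m-2)}$ (Theorem 4.2). The lower bound covers every deterministic rule that reads the matrix one column at a time. In double precision it exceeds $10^{-3}$ already for $m=6$.
- The assumption on the set of skipped pivots cannot be dropped. A $5\times5$ positive definite matrix satisfies Wright's other assumptions, yet a single rounding error makes **modchol** return zero in place of a solution that is an eigenvector with eigenvalue 1 (section 4).
- The level $\mu\approx\mathbf u^{1/2}$ cannot be lowered on the strength of centrality and good conditioning. We construct programs on which the same pivot is skipped at *every* well-centered iterate below that level, however the threshold is chosen, when the normal matrix is summed column by column (Theorem 5.3).

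The underlying mechanism is classical. A triangular matrix can be nearly singular without having a small diagonal element (Kahan [7], Lawson and Hanson [8]), a caveat that Wright notes. Berk [1] and Foster [2] discuss the consequences for pivot tests in regression and in rank determination. Higham [5] showed that the sensitivity of a Schur complement, and with it the backward error of semidefinite Cholesky factorization, is governed by $\|M_{11}^{-1}M_{12}\|^2$; see also Stewart [9]. This quantity can be controlled by interchanges [3, 5]. To our knowledge, earlier work neither identifies the optimal accuracy without interchanges, nor treats arbitrary skipping rules, nor proves that rounding errors can make skipping fail at every step of an interior-point iteration.

Section 2 defines the algorithms. Sections 3 and 4 contain the upper and lower bounds for general matrices. Section 5 treats linear programs, and section 6 comments on the scope of the results.

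**Notation.** We use binary floating-point arithmetic with $q\ge11$ significant digits and $\mathbf u=2^{-q}$. Each operation, including the square root, is rounded separately to the nearest floating-point number, denoted by $\mathrm{fl}(\cdot)$. We assume that there is no overflow or underflow.

The norm $\|\cdot\|$ is Euclidean, and $\|z\|_M=(z^TMz)^{1/2}$. We write $\lambda_i(M)$ for the $i$th largest eigenvalue, $e_i$ for the $i$th unit vector, and $\mathbf 1$ for a vector of ones. Absolute values of matrices, and inequalities between them, are componentwise.

## 2. Pivot-skipping rules.

Let $M\ne0$ be a symmetric positive semidefinite floating-point matrix of order $m\ge3$, and let $\beta=\max_iM_{ii}$. We consider the following scheme.

> Set $S\leftarrow M$ and $\hat L\leftarrow0$.
> **for** $i=1,\dots,m$
> &emsp;Set $P_i\leftarrow S_{ii}$, and either *skip* or *accept* this pivot.
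> &emsp;**if** it is accepted
> &emsp;&emsp;$\hat L_{ii}\leftarrow\mathrm{fl}(\sqrt{P_i})$;
> &emsp;&emsp;$\hat L_{ji}\leftarrow\mathrm{fl}(S_{ji}/\hat L_{ii})$ for $j>i$;
> &emsp;&emsp;$S_{jl}\leftarrow\mathrm{fl}(S_{jl}-\mathrm{fl}(\hat L_{ji}\hat L_{li}))$ for $j,l>i$.

Nonpositive pivots must be skipped. Since rounding is monotone, we always have $P_i\le M_{ii}$.

A *column rule* is any deterministic way of making the $i$th decision from $m$, $\mathbf u$, $\beta$, and the first $i$ columns of $M$. We place no limit on its cost. It may, for instance, inspect the whole pivot column or compute the exact condition number of the factor obtained so far. Algorithm **modchol** is the column rule that skips exactly when $P_i\le\beta\epsilon$.

Given a floating-point vector $r=Mz\ne0$, we compute $\hat z$ by forward and back substitution on the accepted indices and set its other components to zero. We measure the error by

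$$\mathrm{err}=\frac{\|\hat z-z\|_M}{\beta^{1/2}\|z\|_1}.\tag{2.1}$$

The numerator is the quantity estimated in [10], where it is shown to govern the quality of the interior-point step. Since $\|z\|_M\le\beta^{1/2}\|z\|_1$, the trivial answer $\hat z=0$ has $\mathrm{err}\le1$.

## 3. An error bound for large thresholds.

In this section we analyze **modchol**. Only relative error bounds for the arithmetic are used, so we may normalize $\beta=1$. Define

$$\delta=2m^2\mathbf u,\qquad\gamma=\frac{(m+1)\mathbf u}{1-(m+1)\mathbf u},\qquad\tau_k^2=3\epsilon^{1-k}.$$

In the two lemmas below we assume $0<\epsilon<1$ and $\delta\le1/100$, which gives $m\gamma\le0.7\delta$.

Let $\mathcal K$ consist of the first $k\ge1$ accepted indices, and put

$$H=\mathrm{diag}(M_{ii}^{1/2})_{i\in\mathcal K},\qquad N=H^{-1}M_{\mathcal{KK}}H^{-1},\qquad R=H^{-1}\hat L_{\mathcal{KK}}.$$

Call $T$ a *perturbed factor* if $|T-R|\le\gamma|R|$. We use three standard facts [6, Theorem 10.3, Theorem 8.5, and Lemma 8.4]. First, $|RR^T-N|\le\gamma|R||R|^T$. Second, a computed substitution with $\hat L_{\mathcal{KK}}$ or its transpose is exact for $HT$ or its transpose, for some perturbed factor $T$. Third,

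$$P_i(1+\vartheta_0)=M_{ii}-\sum_{j<i}\hat L_{ij}^2(1+\vartheta_j),\qquad|\vartheta_j|\le\gamma.\tag{3.1}$$

We begin with a determinant estimate of the type used in [4]. Because of the scaling by $H$, the first pivot costs no power of $\epsilon$.

LEMMA 3.1. *Any perturbed factors $T$ and $T'$ satisfy*

$$\|T^{-1}\|\le\tau_k,\qquad\|TT'^T-N\|\le3\delta.$$

*If $\epsilon^{k-1}\ge100\delta$, then $N$ is positive definite and $\|N^{-1/2}\|\le1.1\tau_k$.*

*Proof.* Since $N$ has unit diagonal, each row of $R$ has squared norm at most $(1-\gamma)^{-1}$. Hence

$$\|TT'^T-N\|\le(3\gamma+\gamma^2)\|R\|_F^2\le3\delta,\qquad\|T\|_F^2\le k(1-\gamma)^{-3}.$$

The first accepted pivot equals its diagonal element of $M$, and the others exceed $\epsilon$. Therefore $(\det T)^2\ge\epsilon^{k-1}(1-\gamma)^{4k}$. By the arithmetic-geometric mean inequality, the product of the $k-1$ largest squared singular values of $T$ is at most $\mathrm e\,(1-\gamma)^{-3k}$. The remaining one is thus at least $\epsilon^{k-1}(1-7m\gamma)/\mathrm e\ge\epsilon^{k-1}/3$.

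It follows that

$$\|T^{-1}NT^{-T}-I\|\le3\delta\tau_k^2.\tag{3.2}$$

If $\epsilon^{k-1}\ge100\delta$, the right-hand side is below $0.1$, which gives the last claim. ∎

Write $M=G^TG$, where $G$ has columns $g_i$. The next result shows that a skipped column is close to the span of the accepted ones, even if roundoff influenced the decision.

LEMMA 3.2. *Suppose that pivot $i$ is skipped and that $\mathcal K$ consists of the $k$ accepted indices preceding it. If $k=0$ or $\epsilon^{k-1}\ge100\delta$, then*

$$\mathrm{dist}\big(g_i,\mathrm{span}\{g_j:j\in\mathcal K\}\big)^2\le\epsilon+4\delta\tau_k^2.$$

*Proof.* If $k=0$, then $M_{ii}\le\epsilon$. Otherwise put $v=H^{-1}M_{\mathcal Ki}$ and $h=v^TN^{-1}v$. The squared distance is $M_{ii}-h$, and $0\le h\le1$.

The vector $\ell=\hat L_{i\mathcal K}^T$ is computed by forward substitution, so $T\ell=v$ for a perturbed factor $T$. By (3.2), we have $\|\ell\|^2\le(1+3\delta\tau_k^2)h$. From (3.1) and $P_i\le\epsilon$, we have $M_{ii}\le(1+\gamma)(\epsilon+\|\ell\|^2)$. Hence

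$$M_{ii}-h\le\epsilon+2\gamma+3(1+\gamma)\delta\tau_k^2\le\epsilon+4\delta\tau_k^2.\qquad∎$$

THEOREM 3.3. *If $\epsilon\ge(200m^2\mathbf u)^{1/(m-1)}$, then* **modchol** *satisfies $\mathrm{err}\le1.5\,\epsilon^{1/2}$ for all $M$ and $r=Mz$ as in section 2.*

*Proof.* If $\epsilon\ge1$, all pivots are skipped and $\mathrm{err}\le1$. Otherwise $\delta\le1/100$ and at least one pivot is accepted. Let $\mathcal K$ contain all $k$ accepted indices. Since $\epsilon^{m-1}\ge100\delta$, both lemmas apply, and $\delta\tau_k^2\le1/30$.

Let $\tilde z$ be supported on $\mathcal K$ and solve $M_{\mathcal{KK}}\tilde z_{\mathcal K}=r_{\mathcal K}$ exactly. Put $y=H\tilde z_{\mathcal K}$ and $\hat y=H\hat z_{\mathcal K}$. By Lemma 3.1, we have $(N+\Delta)\hat y=Ny$ with $\|\Delta\|\le3\delta$. Thus $\|N^{-1}\Delta\|\le0.121$ and $\|\hat y\|\le1.14\|y\|$, and so

$$\|\hat z-\tilde z\|_M=\|N^{-1/2}\Delta\hat y\|\le4\delta\tau_k\|y\|.\tag{3.3}$$

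If $k=m$, then $\tilde z=z$ and $\|y\|\le\|z\|_1$, so $\mathrm{err}\le4(\delta/30)^{1/2}\le\epsilon^{1/2}$.

If $k<m$, we have the stronger bound $\delta\tau_k^2\le\epsilon/30$. The vector $G\tilde z$ is the orthogonal projection of $Gz$ onto the span of the accepted columns. Lemma 3.2 therefore gives

$$\|\tilde z-z\|_M\le(1+4/30)^{1/2}\epsilon^{1/2}\|z\|_1.$$

Moreover, $\|y\|\le1.1\tau_k\|\tilde z\|_M\le1.1\tau_k\|z\|_1$, so (3.3) is at most $0.15\,\epsilon\|z\|_1$. The result follows by adding the two bounds. ∎

We also obtain a floating-point counterpart of [10, Lemma 3.5].

COROLLARY 3.4. *Let $3\le p\le m$, $0<\epsilon<1$, and $\epsilon^{p-2}\ge100\delta$. If*

$$\lambda_p(M)>m\beta\,(\epsilon+12\delta\epsilon^{2-p}),\tag{3.4}$$

*then* **modchol** *accepts at least $p$ pivots.*

*Proof.* Suppose not, and project the columns of $G$ onto the span of the accepted ones. This splits $M$ into a matrix of rank less than $p$ and a positive semidefinite remainder. By Lemma 3.2, the trace of the remainder is at most the right-hand side of (3.4), a contradiction. ∎

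## 4. Lower bounds.

We construct matrices whose factorization commits exactly one rounding error. Let

$$a=\begin{cases}1+3\cdot2^{-(q+3)/2},&q\text{ odd},\\1+5\cdot2^{-(q+4)/2},&q\text{ even}.\end{cases}$$

The floating-point numbers in $[1,2]$ are the multiples of $2\mathbf u$. The number $a$ is one of them, and $a^2$ exceeds one of them by $9\mathbf u/8$ or $25\mathbf u/16$. Hence $a^2$ is rounded upward, and

$$\theta\stackrel{\rm def}=\mathrm{fl}(a^2)-a^2\in\{7\mathbf u/8,\ 7\mathbf u/16\}.$$

Let $t$ be a power of two with $2\mathbf u\le t^2\le1/4$. Define $C_m(t)$ to be the symmetric tridiagonal matrix of order $m$ with

$$\text{diagonal }\ \big(4,\ \mathrm{fl}(a^2)+t^2,\ 1+t^2,\ \dots,\ 1+t^2,\ 1\big),\qquad\text{subdiagonal }\ (2a,\ t,\ \dots,\ t).$$

Its elements are floating-point numbers, and $\beta=4$.

LEMMA 4.1. *The matrix $C_m(t)$ is positive definite. If its first $m-1$ pivots are accepted, the computed pivots are $4,t^2,\dots,t^2,0$. The exact pivots are $4,\,t^2+b_2,\,\dots,\,t^2+b_{m-1},\,b_m$, where $b_j>0$ and*

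$$\frac1{b_m}=\sum_{i=0}^{m-3}t^{2i}+\frac{t^{2(m-2)}}\theta\le\frac43+\frac{16\,t^{2(m-2)}}{7\mathbf u}.\tag{4.1}$$

*Proof.* We have $\hat L_{11}=2$ and $\hat L_{21}=a$, so $P_2=t^2$. From then on $\hat L_{jj}=t$ and $\hat L_{j+1,j}=1$, and every operation is exact.

In exact arithmetic, $b_2=\theta$ and $b_{j+1}=1-t^2/(t^2+b_j)$. Thus $1/b_{j+1}=1+t^2/b_j$, which gives (4.1) and shows that all exact pivots are positive. ∎

We use repeatedly the fact that, for positive definite $M$, the minimum of $y^TMy$ subject to $|y_j|=1$ is the Schur complement obtained by eliminating all indices other than $j$. If $z=e_j$ and pivot $j$ is skipped, this minimum is a lower bound on $\|\hat z-z\|_M^2$.

THEOREM 4.2. *Let $m\ge3$. For every column rule, there are a positive definite tridiagonal floating-point matrix $M$ of order $m$ and a floating-point vector $r$ for which*

$$\mathrm{err}\ge\tfrac1{10}\,\mathbf u^{1/(2m-2)}.$$

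*Conversely,* **modchol** *with $\epsilon=(200m^2\mathbf u)^{1/(m-1)}$ satisfies*

$$\mathrm{err}\le10\,\mathbf u^{1/(2m-2)}$$

*for all $M$ and $r=Mz$ as in section 2.*

*Proof.* The upper bound follows from Theorem 3.3, since $(200m^2)^{1/(2m-2)}\le1800^{1/4}<6.6$.

For the lower bound, put $v=\mathbf u^{1/(m-1)}$ and choose $t$ with $v/16<t^2\le v/4$. This choice is admissible because $v\ge\mathbf u^{1/2}\ge32\mathbf u$. Run the rule on $C_m(t)$. By Lemma 4.1 it skips some pivot, and we let $j$ be the first.

If $j=m$, take $M=C_m(t)$ and $z=e_m$. Since $t^{2(m-2)}\le\mathbf u/(4v)$, the bound (4.1) gives $b_m\ge v/2$. Hence $\mathrm{err}^2\ge v/8$.

If $j<m$, obtain $M$ from $C_m(t)$ by replacing the block with indices $j+1,\dots,m$ by $4I$, and take $z=e_j$. The first $j$ columns and $\beta$ are unchanged, so the rule again skips pivot $j$. The blocks before and after index $j$ are positive definite and are not coupled to each other. Eliminating both leaves $4-a^2$ if $j=1$, and $t^2+b_j-t^2/4$ otherwise. Both numbers exceed $3t^2/4$. Thus $M$ is positive definite, and $\mathrm{err}^2\ge3t^2/16>v/100$. ∎

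A gap in the spectrum does not prevent the failure.

THEOREM 4.3. *Let $p\ge3$, let $t$ be a power of two with $2\mathbf u\le t^2\le1/16$, and let $b_p$ be given by (4.1). There is a positive definite floating-point matrix $M$ of order $p+1$ with $\beta=4$,*

$$\lambda_p(M)\ge\min(b_p,1/3),\qquad\lambda_{p+1}(M)<\mathbf u,$$

*on which* **modchol** *accepts only $p-1$ pivots whenever $0\le\epsilon<t^2/4$. For $z=e_p-e_{p+1}$, it returns $\hat z=0$.*

*Proof.* Let $\eta$ be the power of two in $[b_p,2b_p)$. By (4.1) we have $\mathbf u\le\eta\le1$, so $1-\eta$ is a floating-point number. Duplicate the last row and column of $C_p(t)$, and then set $M_{p,p+1}=M_{p+1,p}=1-\eta$. The exact Schur complement on the last two indices has eigenvalues $\eta$ and $2b_p-\eta$, so $M$ is positive definite.

The last two computed pivots are both zero. Since $r=Mz=\eta z$ vanishes on the accepted indices, we obtain $\hat z=0$.

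The matrix $C_p(t)-\theta e_2e_2^T$ is singular, so $\lambda_{p+1}(M)\le\theta<\mathbf u$. On the orthogonal complement of the eigenvector $z$, use the basis $e_1,\dots,e_{p-1},(e_p+e_{p+1})/\sqrt2$. The trailing block of order $p-1$ in this basis has diagonal elements at least 1 and off-diagonal row sums at most $(1+\sqrt2)t<2/3$. Gershgorin's theorem and interlacing give $p-1$ eigenvalues above $1/3$, in addition to $\eta$. ∎

For $\mathbf u\le\epsilon\le2^{-8}$ we can choose $t^2\in(4\epsilon,16\epsilon]$. Then $\lambda_p(M)$ is at least a constant times $\min\{1,\mathbf u(16\epsilon)^{2-p}\}$. The powers of $\mathbf u$ and $\epsilon$ in the second term of (3.4) are therefore optimal.

*Example.* Take $p=4$ and $\mathbf u/128<t^4\le\mathbf u/8$, so that $b_4>0.7$ and $\eta=1$. In IEEE double precision, $t=2^{-14}$, $a=1+3\cdot2^{-28}$, and

$$M=\begin{bmatrix}4&2a&0&0&0\\2a&1+7\cdot2^{-28}+2^{-52}&t&0&0\\0&t&1+t^2&t&t\\0&0&t&1&0\\0&0&t&0&1\end{bmatrix},\qquad r=z=\begin{bmatrix}0\\0\\0\\1\\-1\end{bmatrix}.$$

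The last two exact pivots are about $7/8$ and $6/7$. For every $\epsilon\in[0,2^{-30})$, both are computed as zero, and $\hat z=0$.

Now let $\mathbf u\to0$ in this family, with $\epsilon=100\mathbf u$. The matrix $M/4$ satisfies the normalization and the gap assumptions of [10, Theorem 4.2]. Since $\det M\ge4t^4(2b_4-1)$, its smallest eigenvalue is of exact order $\mathbf u$. The inverse Cholesky factor of every principal submatrix therefore has norm $O(\epsilon^{-1/2})$, as required by [10, (4.9)]. That theorem would bound the error by $O(\mathbf u^{1/2})$, whereas $\|\hat z-z\|_M=\sqrt2$. Its remaining assumption, that roundoff leaves the skipped set unchanged, is thus essential.

Our last result for general matrices shows that no exponent independent of the dimension is recovered by tuning the threshold to the matrix, even in a random elimination order.

THEOREM 4.4. *Let $k\ge4$. There is a positive definite system of order $k$ on which* **modchol** *has*

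$$\mathrm{err}\ge\tfrac1{12}\,\mathbf u^{1/(2k-4)}\quad\text{for all }\epsilon\ge0.\tag{4.2}$$

*There is also a positive semidefinite system of order less than $(2k)^k$ for which (4.2) holds with probability at least $1/2$ under a uniformly random symmetric permutation.*

*Proof.* Put $v=\mathbf u^{1/(k-2)}$ and choose $v/16<t^2\le v/4$, so that $b_k\ge1/2$. Let $C$ be $C_k(t)$ with its last row and column multiplied by $t$, and take $z=e_k$. If $4\epsilon<t^2$, the first $k-1$ pivots are accepted and the last is zero. Otherwise $P_k\le C_{kk}=t^2\le4\epsilon$. The last pivot is skipped in both cases, so $\mathrm{err}^2\ge t^2b_k/4\ge v/128$.

For the second claim, use $(2k)^{k-j}$ copies of row and column $j$ of $C$, and let $z$ be the unit vector of the single copy of index $k$. Among all copies of $j,\dots,k$, the earliest is a copy of $j$ with probability at least $1-1/(2k)$. With probability at least $1/2$, therefore, the first copies appear in the order $1,\dots,k$.

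In that event, if $4\epsilon<t^2$, the first copies are processed as in $C$, and each elimination reduces the rows of the other copies of the same index exactly to zero. So index $k$ is skipped for every $\epsilon$, as before. The energy norm of $\hat z-z$ is the $C$-norm of the vector of its sums over copies. That vector has last component $-1$, and the same bound follows. ∎

## 5. Application to the interior-point algorithm.

The examples above depend on the last bits of one number. An interior-point method changes its matrix at every iteration, so it might be expected to escape such an accident. We now construct problems on which the rounding error has the harmful sign throughout a neighborhood of the central path.

### 5.1. Assumptions on the iteration.

Consider the linear program

$$\min\ c^Tx\quad\text{subject to}\quad Ax=b,\quad x\ge0,\tag{5.1}$$

with $A\in\mathbb R^{m\times n}$, dual variables $(\pi,s)$, and optimal partition $(\mathcal B,\mathcal N)$. Put $\mu=x^Ts/n$ and $r_c=A^T\pi+s-c$. We make the size estimates [10, (5.1)] explicit by fixing $\Gamma\ge4$ and requiring

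$$x_i,\ \frac{s_i}\mu\in[\Gamma^{-1},\Gamma]\ \ (i\in\mathcal B),\qquad\frac{x_i}\mu,\ s_i\in[\Gamma^{-1},\Gamma]\ \ (i\in\mathcal N),\qquad\|r_c\|_\infty\le\Gamma\mu.\tag{5.2}$$

No condition on the primal residual is needed.

We assume that each iteration computes the weights $d_j=\mathrm{fl}(x_j/s_j)$, forms the normal matrix $\hat M$ by adding the terms $d_jA_{\cdot j}A_{\cdot j}^T$ in order of increasing $j$, and applies **modchol** to $\hat M$. It then changes $\pi$ by adding multiples of solutions computed from this factorization as in section 2. The right-hand sides and steplengths are arbitrary. Affine-scaling steps, centering steps, higher-order correctors, and iterative refinement are all included.

### 5.2. The linear programs.

Throughout this section, $\mathbf u$ is sufficiently small in terms of $\Gamma$. Let $\kappa$ be the least power of 4 with $\kappa\ge2\Gamma^4$, and let $\omega^2$ be the power of 4 in $(\mathbf u/(8\kappa),\,\mathbf u/(2\kappa)]$. Define

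$$\nu=2^{10}\kappa^2,\qquad\lambda=\frac1{8\kappa},\qquad W=\nu\omega^2,\qquad Z=16\kappa W=4^{-h}.$$

Then $h$ is an integer, and

$$128\kappa\mathbf u<W\le512\kappa\mathbf u.\tag{5.3}$$

Let $5\le m\le m_*\stackrel{\rm def}=h+4$, and put $k=m-2$. Choose powers of two $t_2,\dots,t_{k-1}\le1/2$ whose product is $2^{-h}$ and whose exponents differ by at most one. Then

$$t_j^2\ge\tfrac14Z^{1/(m-4)},\qquad2\le j\le k-1,\tag{5.4}$$

and all these $t_j$ equal $1/2$ when $m=m_*$. Set also $t_1=1$ and $t_k=0$.

The variables, in order, are $x_1,\dots,x_k$, then $y_1,\dots,y_\nu$, then $w_0,\dots,w_{k+1}$. The objective is $\sum_iw_i$. The constraints, numbered from $0$ to $k+1$, are

$$\begin{aligned}\nu^{-1/2}\textstyle\sum_iy_i+w_0&=\nu^{1/2},\\x_1+\omega\textstyle\sum_iy_i+w_1&=1+\omega\nu,\\x_{j-1}+t_jx_j+w_j&=1+t_j,\qquad j=2,\dots,k,\\\lambda x_{k-1}+\lambda^2x_k+w_{k+1}&=\lambda+\lambda^2.\end{aligned}\tag{5.5}$$

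All data are floating-point numbers, and the nonzero elements of $A$ are powers of two.

The point $x_j=y_i=1$, $w=0$, $\pi=0$, $s=c$ is a strictly complementary solution. Thus $\mathcal N$ indexes the variables $w$, and $A=[A_{\cdot\mathcal B}\ \ I]$. The choices $x_{\mathcal B}=\mathbf 1/2$, $w=b/2$, and $\pi=-\mathbf 1$ are strictly feasible, so the central path exists.

We first check that these problems are uniformly well conditioned and that (5.2) holds near the central path. Put $c_0=2^{-7}\kappa^{-2}$ and $\phi=(\Gamma/4)^{1/3}$.

LEMMA 5.1. *The matrices $A$ and $A_{\cdot\mathcal B}$ have ranks $m$ and $m-1$, and their nonzero singular values lie in $[c_0,3]$. Every strictly feasible point with $\mu\le c_0\mathbf u^{1/2}$ whose complementarity products all lie in $[\mu/\phi,\phi\mu]$ satisfies (5.2).*

*Proof.* Merging the $\nu$ identical columns into the single column $(1,W^{1/2},0,\dots,0)^T$ preserves the nonzero singular values of $A_{\cdot\mathcal B}$. The resulting $m\times(m-1)$ matrix has row and column sums at most 2, and hence norm at most 2.

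Delete its row 1. Rows $2,\dots,k$ form a unit upper bidiagonal matrix in $x_1,\dots,x_{k-1}$, whose inverse has norm at most 2. Rows $0$ and $k+1$ determine the other two unknowns. The whole inverse has norm at most $2+\lambda^{-1}+\lambda^{-2}\le1/c_0$. This proves the claims for $A_{\cdot\mathcal B}$, and those for $A$ follow.

For the last claim, $o(1)$ denotes terms that vanish as $\mathbf u\to0$, uniformly in $m$ and in the point. Note that $n=O(\log(1/\mathbf u))$. Weak duality gives $\sum_iw_i\le n\mu=o(1)$. By the singular value bound, each of $x_1,\dots,x_k$ and the mean of the $y_i$ equal $1+o(1)$. The $y_i$ have equal dual slacks, so their ratios are at most $\phi^2$. The bounds for $\mathcal B$ in (5.2) follow.

The null space of $A_{\cdot\mathcal B}^T$ is spanned by the vector $v$ with

$$v_0=-W^{1/2},\qquad v_1=1,\qquad v_{j+1}=-t_jv_j\quad(1\le j\le k).$$

Thus $v_2=-1$. The components other than $v_1$ and $v_2$ have magnitudes at most $1/2$, and these magnitudes sum to at most $1+o(1)$.

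Since $A_{\cdot\mathcal B}^T\pi=-s_{\mathcal B}=o(1)$, we have $\pi=\alpha v+o(1)$ for some $\alpha$. Positivity of $s_{\mathcal N}=\mathbf 1-\pi$ gives $|\alpha|\le1+o(1)$. Hence all these slacks are at most $2+o(1)$. Those outside rows 1 and 2 are at least $1/2-o(1)$, and one of the remaining two is at least $1-o(1)$.

The corresponding $w_i$ are at most $(2+o(1))\phi\mu$ and $(1+o(1))\phi\mu$, respectively. Feasibility gives $v^Tw=0$, so the one remaining component of $w$ is at most $(3+o(1))\phi\mu$. The bounds for $\mathcal N$ now follow from those on the complementarity products. ∎

### 5.3. The computed pivots.

The variables $y_i$ contribute to $\hat M_{10}$, but their contributions to $\hat M_{11}$ are lost in rounding. This produces a negative error that dominates all others, whatever the weights. The rows that follow amplify it.

LEMMA 5.2. *Suppose that, for some $d>0$, the floating-point weights lie in $[d,\kappa d]$ on $\mathcal B$ and in $(0,\mathbf ud/2]$ on $\mathcal N$. Then* **modchol** *skips the last pivot of $\hat M$ if $0\le\epsilon\le Z^{1/(m-4)}/(8\kappa)$. If $m=m_*$, it does so for every $\epsilon\ge0$.*

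*Proof.* All estimates below are homogeneous in the weights, so we write them for $d=1$. Let $d_1,\dots,d_k$ be the weights of $x_1,\dots,x_k$.

The products that form $\hat M$ are exact. Moreover, $\mathrm{fl}(f+g)=f$ whenever $f>0$ is a floating-point number and $0\le g\le\mathbf uf/2$. Since $\omega^2\kappa\le\mathbf u/2$, we obtain

$$\hat M_{11}=d_1,\qquad\hat M_{j+1,j}=t_jd_j,\qquad\hat M_{j+1,j+1}=\mathrm{fl}(d_j+t_{j+1}^2d_{j+1})\qquad(1\le j<k).\tag{5.6}$$

The submatrix with indices $0,\dots,k$ is tridiagonal, and $\beta\le1.3\kappa$. The last row vanishes before column $k-1$, and

$$\hat M_{k+1,k-1}=\lambda\hat M_{k,k-1},\qquad\hat M_{k+1,k+1}\le\lambda^2\Big(d_{k-1}+\frac1{64\kappa}+O(\kappa^2\mathbf u)\Big).\tag{5.7}$$

Assume first that

$$\beta\epsilon<\tfrac78\min_{1\le j<k}t_j^2.\tag{5.8}$$

By (5.4), this holds when $\epsilon\le Z^{1/(m-4)}/(8\kappa)$. Let $Q_j=\mathrm{fl}(\hat L_{j+1,j}^2)$, and let $\sigma\in[\nu,\kappa\nu]$ be the sum of the weights of the $y_i$. Up to relative errors $O(\nu\mathbf u)$, we have $\hat M_{00}=\sigma/\nu$ and $\hat M_{10}=\omega\sigma\nu^{-1/2}$. Hence pivot 0 is accepted, and

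$$0.99\,W\le Q_0\le1.01\,\kappa W.\tag{5.9}$$

Define the *deficits* $E_j$ by $P_j=t_j^2d_j-E_j$, and put

$$\Pi_0=1,\qquad\Pi_j=(t_1\cdots t_j)^2,\qquad F_j=\Pi_{j-1}E_j.$$

We show by induction that, for $j=1,\dots,k$, all pivots before $j$ are accepted and

$$W/2\le F_j\le2\kappa W.\tag{5.10}$$

By (5.6), we have $F_1=Q_0+\xi_0$ with $|\xi_0|\le\kappa\mathbf u$, which settles the case $j=1$.

Suppose that the claim holds up to some $j<k$. Since $\Pi_j\ge4^{k-1-j}Z$, the relative deficit satisfies

$$0<\rho_j\stackrel{\rm def}=\frac{E_j}{t_j^2d_j}=\frac{F_j}{\Pi_jd_j}\le\tfrac18\,4^{j+1-k}.\tag{5.11}$$

Thus $P_j\ge\frac78t_j^2$, and pivot $j$ is accepted by (5.8). By (5.6), the number $Q_j$ differs from $d_j/(1-\rho_j)$ by at most $6\kappa\mathbf u$. Forming $\hat M_{j+1,j+1}$ and subtracting $Q_j$ add errors of at most $2\kappa\mathbf u$ each. Consequently,

$$E_{j+1}=\frac{E_j}{t_j^2(1-\rho_j)}+\xi_j,\qquad F_{j+1}=\frac{F_j}{1-\rho_j}+\Pi_j\xi_j,\qquad|\xi_j|\le10\kappa\mathbf u.$$

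By (5.11), we have $\sum_{i=1}^j\rho_i\le1/6$. Unrolling the recurrence therefore expresses $F_{j+1}$ as a combination of $Q_0,\Pi_0\xi_0,\dots,\Pi_j\xi_j$ with coefficients in $[1,6/5]$. By (5.3),

$$\sum_{i=0}^j\Pi_i|\xi_i|\le\Big(1+\frac{40}3\Big)\kappa\mathbf u<\frac W8.$$

Together with (5.9), this proves (5.10) for $j+1$.

Since $t_k=0$ and $\Pi_{k-1}=Z$, we conclude that

$$\mathrm{fl}(d_{k-1}-Q_{k-1})=P_k=-F_k/Z\le-\frac1{32\kappa}.$$

Pivot $k$ is skipped, and $Q_{k-1}\ge d_{k-1}+1/(33\kappa)$. Because $\lambda$ is a power of two, (5.7) shows that the only quantity subtracted from the last diagonal element is exactly $\lambda^2Q_{k-1}$. This exceeds $\hat M_{k+1,k+1}$, so the last pivot is negative and is skipped.

Finally, suppose that $m=m_*$ and (5.8) fails. Then $\beta\epsilon\ge7/32$, while $P_{k+1}\le\hat M_{k+1,k+1}\le2\lambda^2\kappa<7/32$. The last pivot is skipped in this case too. ∎

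### 5.4. Consequences for the iteration.

THEOREM 5.3. *Fix $\Gamma\ge4$, and let $\mathbf u$ be sufficiently small. Apply an iteration of the form described in section 5.1 to the program (5.5), where $5\le m\le m_*\le\frac12\log_2(1/\mathbf u)$. Allow the threshold to change from one iteration to the next, subject to*

$$0\le\epsilon\le\max\{1000\mathbf u,\ c_0\mathbf u^{1/(m-4)}\}\quad\text{if }m<m_*,$$

*and subject only to $\epsilon\ge0$ if $m=m_*$.*

*Then the last pivot is skipped at every iterate that satisfies (5.2) and $\mu\le c_0\mathbf u^{1/2}$. If consecutive iterates $l=0,1,2,\dots$ satisfy these two conditions, and the first has $\|r_c\|_\infty\le\mu_0/(2\Gamma)$, then*

$$\mu_l\ge\frac{\mu_0}{4\Gamma^2}\quad\text{for all }l.$$

*Proof.* Put $d=(1-\mathbf u)/(\Gamma^2\mu)$. By (5.2), the weights on $\mathcal B$ lie in $[d,\kappa d]$, and those on $\mathcal N$ are at most $\kappa\mu^2d\le\mathbf ud/2$. Since $2^{11}\kappa^2\mathbf u<Z<1$, Lemma 5.2 covers all the stated thresholds. Hence the last pivot is skipped, and $\pi_{k+1}$ never changes.

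The variable $x_k$ has zero cost and appears only in the last constraint. Therefore

$$s_k-(r_c)_k=-\lambda^2\pi_{k+1}$$

has the same value at all these iterates. This value is at least $\mu_0/(2\Gamma)$ at iterate 0 and at most $2\Gamma\mu_l$ at iterate $l$. ∎

In particular, consider a method that starts above the level $c_0\mathbf u^{1/2}$ and maintains both (5.2) and $\|r_c\|_\infty\le\mu/(2\Gamma)$. If $\chi\mu_l\le\mu_{l+1}\le\mu_l$ for a fixed $\chi>0$, its duality measure never falls below $\chi c_0\mathbf u^{1/2}/(4\Gamma^2)$.

## 6. Comments and observations.

First, Theorem 5.3 concerns factorizations performed below the level $c_0\mathbf u^{1/2}$. A single superlinear step taken from above that level may land far below it, and the theorem does not describe iterates that abandon (5.2). The programs depend on $\mathbf u$, and the constants, although independent of $\mathbf u$ and $m$, are far from 1. The result limits what can be guaranteed uniformly and does not suggest that such failures are frequent.

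Second, replacing a small pivot by a positive number, instead of skipping it, does not repair the matrices $C_m(t)$. For $z=e_m$ we have $r=te_{m-1}+e_m$. Forward substitution produces the numerator $1-1=0$ in the last row, so $\hat z_m=0$ whatever value replaces the zero pivot. With $t=1/2$ and $m=30$ in double precision, (4.1) gives $\mathrm{err}>1/3$, although every other computed pivot is at least $\beta/16$.

Finally, the lower bound of Theorem 4.2 does not apply to methods that look at later columns, interchange rows and columns, or alter pivots that appear safe, as a fixed diagonal shift does. A worst-case guarantee of order $\mathbf u^{1/2}$ for $m\ge3$ requires some departure from column rules of this kind, or from the arithmetic assumed here.
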